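# How Far Does the CARE Condition Extend? Lossless Surrogates for Convex Regions in Linear Gaussian Rehearsal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal learning treats the AUF (Avoiding Undesired Future) problem, in which a decision-maker alters some variables so that a random outcome is as likely as possible to land in a desired region. For linear Gaussian systems, Du et al. (2025) obtain optimal alterations under their CARE condition by minimizing a sum of ridge functions of the outcome mean. For other regions they use such a sum as a surrogate. We determine how far this strategy can remain optimal. A surrogate, chosen from the region and the noise covariance alone, is *lossless* if its minimizers are optimal in every instance. For compact convex regions with nonempty interior, dimension $d\ge2$ and nonsingular Gaussian noise, we prove that a finite sum of continuous ridge functions can be lossless if and only if whitening the noise turns the region into a rectangle or a ball. For every other such region and every $n$, the worst-case loss of convex surrogates with $n$ ridge terms is bounded away from zero. Finally, even terms that depend on $d-1$ linear forms cannot give a lossless surrogate for a simplex, for a circular region with anisotropic noise, or for an axis-parallel box with a connected correlation graph.

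## 1. Introduction

A forecast of a bad outcome is useful mainly because something can still be done about it. Zhou (2022) formulates the choice of what to do as the *AUF problem*. Suppose that a water treatment plant observes its intake $\mathbf x$ and predicts that several quality indicators $\mathbf Y$ will leave their permitted region $\mathcal S$. The operator can alter dosing levels $\mathbf z$ within given limits and wants to maximize the *AUF probability* $\mathbb P(\mathbf Y\in\mathcal S)$. Rehearsal learning (Qin et al., 2023) supplies a model of how $\mathbf Y$ responds. In the linear Gaussian case, the alteration moves the mean of $\mathbf Y$ and leaves its covariance $\Gamma$ fixed.

The AUF probability is then a $d$-dimensional integral, where $d=|\mathbf Y|$. Du et al. (2025) avoid this integral under the *CARE condition*, which requires $\mathcal S$ to be a rectangle aligned with the eigenvectors of $\Gamma$. The negative log-probability becomes a sum of *ridge functions*, each depending on one linear form of the mean, and they minimize it by a projection-Newton method. For other regions they minimize the corresponding sum for an inscribed rectangle, the *inner CARE embedding*.

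Convexity itself does not require CARE, since the AUF probability is log-concave for every convex region (Prékopa, 1973). What CARE provides is an objective made of one-dimensional pieces. This raises two questions. First, which other regions admit such an objective without any loss in the quality of the decision? The objective need not equal or bound the probability. It only needs to select the right alteration, so the absence of a product formula does not answer the question. Second, when one-dimensional pieces fail, would pieces of dimension two, or of any dimension below $d$, succeed?

We answer the first question for all convex bodies, and the second for several basic families (Tab. 1). As in the CARE approach, a surrogate may depend arbitrarily on $\mathcal S$ and $\Gamma$, but not on which means the decision-maker can reach.

*Table 1.* Smallest dimension of the terms in a lossless surrogate, for $d\ge2$ and $\Gamma\succ0$.

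| Desired region | Dimension | Source |
|---|---|---|
| CARE rectangle | $1$ | Du et al. (2025) |
| Rectangle or ball after whitening | $1$ | Thm. 3.4 |
| Any other convex body | at least $2$ | Thm. 3.4 |
| Axis-parallel box | size of the largest component of the correlation graph | Thm. 4.1 |
| Simplex, or strictly convex body that is not a ball after whitening | $d$ | Thm. 4.1 |

For convex bodies in dimension $d\ge2$ and nonsingular Gaussian noise, our contributions are the following.

1. We prove that lossless ridge surrogates exist exactly for whitened rectangles and whitened balls. The impossibility result allows any finite number of terms, any directions and any continuous profiles. The region need not be smooth or symmetric.
2. For every other region, we prove a positive lower bound on the worst-case loss that is uniform over all convex ridge surrogates with a given number of terms.
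3. We show that replacing the region by a different rectangle of the CARE type is never lossless, however the rectangle is chosen.
4. We find the exact dimension of the terms needed for axis-parallel boxes, simplices and strictly convex bodies.

## 2. Preliminaries and problem setup

In a linear Gaussian structural rehearsal model, the outcome after observing $\mathbf x$ and applying an alteration $\mathbf z$ is (Qin et al., 2023)
$$\mathbf Y=\mathbf A\mathbf x+\mathbf B\mathbf z+\mathbf C\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(0,\Sigma).\tag{1}$$
Write $\mu=\mathbf A\mathbf x+\mathbf B\mathbf z$ and $\Gamma=\mathbf C\Sigma\mathbf C^{\mathsf T}$. **Throughout, $d\ge2$, $\Gamma$ is positive definite, and $\mathcal S\subset\mathbb R^d$ is a convex body**, that is, a compact convex set with nonempty interior. All parameters are known. Let
$$F(\mu)=\mathbb P\big(\mathcal N(\mu,\Gamma)\in\mathcal S\big),\qquad u(\mu)=-\log F(\mu).$$

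The AUF problem is
$$\max_{\mu\in K}F(\mu),\qquad K=\{\mathbf A\mathbf x+\mathbf B\mathbf z:\ \mathbf z_{\rm left}\le\mathbf z\le\mathbf z_{\rm right}\}.\tag{2}$$
We fix $(\mathcal S,\Gamma)$ and call each reachable set $K$ an *instance*. The instances with one altered variable are the line segments of $\mathbb R^d$. All our lower bounds use only segments.

## 3. Our results

We first define the class of surrogates and state the characterization. We then bound the loss for the remaining regions and describe the main tool. Proofs are in Appx. B.

### 3.1. Regions with a lossless ridge surrogate

**Definition 3.1 (Surrogate).** A *surrogate of order $k$ with $n$ terms* is a function
$$U(\mu)=\sum_{j=1}^n f_j(P_j\mu),\tag{3}$$
where each $P_j:\mathbb R^d\to\mathbb R^k$ is linear and each $f_j:\mathbb R^k\to\mathbb R$ is continuous. A surrogate of order one is a *ridge surrogate*. It is *convex* if the sum $U$ is convex, whether or not its terms are.

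The CARE objective is a ridge surrogate. So are the union bound over the facets of a polytope, the negative logarithm of the product of the facet probabilities, and every polynomial in $\mu$.

**Definition 3.2 (Loss).** The *loss* of $U$ on an instance $K$ is
$$\max_{\mu\in K}F(\mu)-\min\{F(\hat\mu):\ \hat\mu\text{ minimizes }U\text{ on }K\}.$$
The surrogate is *lossless* if its loss is zero on every instance.

Ties must count against the surrogate, since otherwise a constant function would be lossless. A strictly increasing transformation of $U$ has the same loss, so our results cover such transformations too.

**Definition 3.3 ($\Gamma$-rectangle and $\Gamma$-ball).** A *$\Gamma$-rectangle* is a set
$$\{y:\ l_i\le m_i^{\mathsf T}y\le r_i,\ i=1,\dots,d\},\qquad l_i<r_i,\quad m_i^{\mathsf T}\Gamma m_j=\delta_{ij}.$$
A *$\Gamma$-ball* is a set $\{y:(y-c)^{\mathsf T}\Gamma^{-1}(y-c)\le r^2\}$ with $r>0$.

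These are the sets that become a rectangle or a ball under the whitening map $y\mapsto\Gamma^{-1/2}y$. CARE is the case in which the $m_i$ are eigenvectors of $\Gamma$. This is a proper special case: for $\Gamma=\operatorname{diag}(1,4)$, the rhombus $\{|2y_1+y_2|\le1,\ |2y_1-y_2|\le1\}$ is a $\Gamma$-rectangle.

**Theorem 3.4.** *The convex body $\mathcal S$ has a lossless ridge surrogate if and only if it is a $\Gamma$-rectangle or a $\Gamma$-ball. In these two cases one may take, respectively,*
$$U(\mu)=-\sum_{i=1}^d\log\big(\Phi(r_i-m_i^{\mathsf T}\mu)-\Phi(l_i-m_i^{\mathsf T}\mu)\big),\tag{4}$$
$$U(\mu)=(\mu-c)^{\mathsf T}\Gamma^{-1}(\mu-c),\tag{5}$$
*where $\Phi$ is the standard normal distribution function. For every other convex body, every ridge surrogate has positive loss on some segment.*

Sufficiency is elementary. Eq. (4) has the form of the CARE objective, and Eq. (5) reduces the decision to box-constrained least squares. The content of the theorem is that no third family exists.

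### 3.2. Loss for the remaining regions

Thm. 3.4 leaves open whether tuning a fixed number of directions and profiles could make the loss arbitrarily small. For convex surrogates it cannot.

**Theorem 3.5.** *Suppose that $\mathcal S$ is neither a $\Gamma$-rectangle nor a $\Gamma$-ball. For every $n$ there is $\epsilon=\epsilon(\mathcal S,\Gamma,n)>0$ such that every convex ridge surrogate with at most $n$ terms has loss at least $\epsilon$ on some segment.*

The dependence on $n$ is necessary.

**Proposition 3.6.** *For every $\mathcal S$ and every $\epsilon>0$, some convex ridge surrogate has loss at most $\epsilon$ on all instances.*

For the inner CARE embedding we obtain a conclusion that also covers $\Gamma$-balls.

**Corollary 3.7.** *Let $\mathcal I$ be any $\Gamma$-rectangle. Its objective (4) is lossless for $\mathcal S$ only if $\mathcal I=\mathcal S$.*

Better algorithms for inscribing a rectangle may therefore reduce the loss, but they cannot remove it.

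### 3.3. Removing an unknown transformation

A lossless surrogate must have the form $U=\kappa\circ u$ with $\kappa$ increasing (Lemma B.3). If $k<d$, each term of Eq. (3) is constant along some direction $v_j$, so the operator $\partial_{v_1}\cdots\partial_{v_n}$ annihilates $U$. The main difficulty is that $\kappa$ is unknown. The following theorem eliminates it.

**Theorem 3.8.** *Suppose that $\mathcal S$ is not a $\Gamma$-ball. Let $D=\partial_{v_1}\cdots\partial_{v_n}$ with nonzero $v_j\in\mathbb R^d$. Let $\kappa$ be a nonconstant continuous function on an open interval $J\subset(\min u,\infty)$. If $D(\kappa\circ u)=0$ on $u^{-1}(J)$ in the sense of distributions, then $\kappa$ is a polynomial and $Du\equiv0$ on $\mathbb R^d$.*

The proof compares two rates of growth in complex space. The function $F$ is entire of order two, whereas every derivative of $u$ is a quotient of entire functions of order at most one. We show that a nonconstant rational expression in these derivatives can be a function of $u$ only when $\mathcal S$ is a $\Gamma$-ball.

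Once $\kappa$ is removed, a ridge decomposition forces $F$ to vanish on a complex hyperplane with a real normal. One such hyperplane splits an interval off the whitened region, and induction gives a rectangle.

## 4. Surrogates with terms of higher dimension

One might hope to recover optimality by including bivariate or other low-dimensional probabilities. Order $d$ always suffices, because $U=u$ is lossless. For several common regions no smaller order does.

For $v\ne0$, let $\mathcal S^v$ be the face of $\mathcal S$ on which $v\cdot y$ is largest. The faces $\mathcal S^v$ and $\mathcal S^{-v}$ are *opposite*. The *correlation graph* joins distinct outcomes $i,j$ when $\Gamma_{ij}\neq0$.

**Theorem 4.1.** *Let $1\le k<d$.*

1. *Suppose that $\mathcal S$ is not a $\Gamma$-ball and that no two opposite faces contain parallel nondegenerate segments. Then there is no lossless surrogate of order $k$. This applies to every simplex and to every strictly convex body other than a $\Gamma$-ball.*
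2. *If $\mathcal S=\prod_i[\alpha_i,\beta_i]$, a lossless surrogate of order $k$ exists if and only if every connected component of the correlation graph has at most $k$ vertices.*

*In each negative case and for each $n$, there is $\epsilon>0$ such that every convex surrogate of order $k$ with at most $n$ terms has loss at least $\epsilon$ on some segment.*

Part 1 includes the circular regions of Du et al. (2025, Prop. 3.11) whenever $\Gamma$ is not a multiple of the identity. By part 2, interval targets linked by a chain of arbitrarily weak correlations already require a term of full dimension.

## 5. Discussion

Our results concern the form of the objective. They are not running-time bounds, and they do not restrict methods that evaluate the full integral or rebuild the surrogate for each $\mathbf B$ or each instance. Some restriction of this kind is needed, since an objective built for a single instance could simply encode its solution.

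Three questions remain open. The constant in Thm. 3.5 comes from compactness, and we do not know its rate of decay in $n$. For $2\le k<d$, we have not classified all convex bodies. The natural candidates, after whitening, are balls and orthogonal products of bodies of dimension at most $k$. Finally, our growth argument needs boundedness, and unbounded regions have further lossless cases such as half-spaces and slabs.

## 6. Related work

**Rehearsal learning.** Qin et al. (2023) and Du et al. (2024) seek alterations whose AUF probability exceeds a threshold. The closest work is Du et al. (2025), which gives CARE as a sufficient condition for optimality and introduces the inner embedding. Du et al. (2026) give a nonparametric method that estimates the expectation of a smoothed indicator. That expectation is a full-dimensional integral, and our lower bounds do not address it.

**Chance constraints.** Product formulas for independent constraints, together with the logarithmic transformation, go back to Miller and Wagner (1965). Prékopa (1973) proves log-concavity without independence. For correlated Gaussian constraints there are analytical safe approximations (Li et al., 2019) and approximations by low-dimensional conditional probabilities (Nascimento and Shaby, 2020). We know of no earlier characterization of the regions for which low-dimensional objectives preserve all optimal decisions.

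**Separability and rigidity.** Additive representations up to an increasing transformation are classical in utility theory (Debreu, 1960). Eliminating ridge terms by differences is also standard (Kagan et al., 1973; Pinkus, 2015). Related rigidity results concern independence of projections (Courtade, 2024), separable volume functions of smooth symmetric bodies (Yaskin and Zawalski, 2023), and heat flows with a level surface that is stationary in time (Magnanini and Sakaguchi, 2002). Here only one Gaussian convolution is available, and only its level sets are constrained.

We borrow two further devices. Lemma B.1 is a version of the common right factor theorem for dependent functions (Stein, 1956; Eremenko and Rubel, 1996). The shortest-relation argument in Appx. B.1 is standard in differential algebra (Kolchin, 1973).

## 7. Conclusion

For convex bodies and nonsingular Gaussian noise in dimension at least two, optimal decisions from a fixed ridge objective extend from CARE to all $\Gamma$-rectangles and $\Gamma$-balls, and to no other region. For simplices, circular regions with anisotropic noise, and axis-parallel boxes with a connected correlation graph, a lossless surrogate must contain a term of full dimension.

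## A. Basic facts

### A.1. The whitened AUF probability

Whitening preserves segments, losses, convexity, and the order and number of terms of a surrogate. We therefore assume $\Gamma=I$ unless stated otherwise. With the dot product extended bilinearly to $\mathbb C^d$,
$$F(\mu)=(2\pi)^{-d/2}e^{-\mu\cdot\mu/2}L(\mu),\qquad L(\mu)=\int_{\mathcal S}e^{\mu\cdot y-|y|^2/2}\,dy.\tag{6}$$
The function $L$ and its derivatives are entire of exponential type, that is, bounded by $Ce^{C|\mu|}$.

For real $\mu$, put $\Lambda(\mu)=\log L(\mu)$. Let $\nu_\mu$ be the probability measure on $\mathcal S$ with density proportional to $e^{\mu\cdot y-|y|^2/2}$. The derivatives of $\Lambda$ are the cumulants of $\nu_\mu$. Hence $\nabla^2\Lambda\succ0$, and each derivative of positive order is bounded on $\mathbb R^d$. Thus
$$u=\tfrac12|\mu|^2-\Lambda+\text{const}=\tfrac12|\mu|^2+O(1+|\mu|),\qquad\nabla u=\mu+O(1),\tag{7}$$
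and all higher derivatives of $u$ are bounded.

Convolution preserves log-concavity (Prékopa, 1973), so $u$ is convex. It is strictly convex, because an analytic function that is affine on a segment is affine on the whole line, contrary to Eq. (7). Let $\mu_0$ be its minimizer and $u_0=u(\mu_0)$.

The value $s=u(\mu)$ and the direction $\theta$ of $\mu-\mu_0$ give analytic coordinates
$$(s,\theta)\in(u_0,\infty)\times\mathbb S^{d-1}$$
on $\mathbb R^d\setminus\{\mu_0\}$. Each level set above $u_0$ is connected and bounds a convex body, and on it $\nabla u$ takes every direction.

Gaussian convolution is injective on integrable functions. In particular, if $F$ depends only on the distance to some point, then $\mathcal S$ is a ball.

### A.2. Entire functions of one variable

We use four classical theorems (Boas, 1954, Chs. 2–3; Hayman, 1964, Ch. 2).

- **(E1, Borel.)** If $f$ has order greater than one, possibly infinite, then the zeros of $f-c$ have exponent of convergence greater than one for all but at most one $c\in\mathbb C$. The zeros of a nonzero function of order at most one have exponent at most one.
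- **(E2, Pólya.)** If $\psi$ and $h$ are entire, $h$ is not a polynomial, and $\psi\circ h$ has finite order, then $\psi$ has order zero.
- **(E3, Wiman.)** If $\psi$ is nonconstant of order below $1/2$, then $\limsup_{r\to\infty}\min_{|w|=r}|\psi(w)|=\infty$.
- **(E4, Hadamard.)** If $f\not\equiv0$ has order at most one, then $\min_{|\zeta|=r}|f(\zeta)|>\exp(-r^{3/2})$ for arbitrarily large $r$.

## B. Proofs

We begin with Thm. 3.8, on which all the lower bounds depend.

### B.1. Proof of Theorem 3.8

**Lemma B.1.** *Let $F$ be a nonconstant entire function on $\mathbb C^d$, and let $R$ be meromorphic with $dF\wedge dR=0$. Then $F=\psi\circ h$ and $R=\rho\circ h$, where $h$ is entire on $\mathbb C^d$, $\psi$ is entire on $\mathbb C$, and $\rho$ is meromorphic on $\mathbb C$.*

*Proof.* Let $E$ be the set of points $p$ at which the reduced hypersurface $\{F=F(p)\}$ is singular. Every such point is critical for $F$. The irreducible components of the critical set are locally finite, and $F$ is constant on each. So $E$ is locally a finite union of singular loci of hypersurfaces, and is analytic of codimension at least two. Its complement $\Omega$ is connected and simply connected.

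Near $p\in\Omega$ we can write $F=F(p)+g^m$, where $g$ is one of a system of holomorphic coordinates. The condition $dF\wedge dR=0$ says that $R$ is a meromorphic function of $g$ alone. Hence $(F,R)$ factors through $g$ near $p$ and parametrizes an irreducible curve germ $h_0(p)$ in $\mathbb C\times\mathbb P^1$.

Irreducible curve germs form a disconnected Riemann surface, with their normalizing parameters as charts. It is Hausdorff because distinct germs have representatives meeting in at most one point. By the lifting property of normalization, $h_0$ is holomorphic. Let $\mathcal X$ be the component containing its image. The two coordinates of the base point of a germ give holomorphic maps $\psi_0:\mathcal X\to\mathbb C$ and $\rho_0:\mathcal X\to\mathbb P^1$, with $F=\psi_0\circ h_0$ and $R=\rho_0\circ h_0$.

Since $\psi_0$ is nonconstant, $\mathcal X$ is not compact, so its universal cover is the disc or the plane. Lift $h_0$ to a map $h$ from $\Omega$ to this cover. Holomorphic functions extend across analytic sets of codimension at least two, so $h$ extends to a nonconstant entire function. Liouville's theorem excludes the disc. Take $\psi$ and $\rho$ to be the lifts of $\psi_0$ and $\rho_0$. ∎

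Let $\mathcal F$ be the field generated over $\mathbb R$ by the partial derivatives of $u$ of positive order. It is closed under differentiation. By Eq. (6), each of its elements extends to $\mathbb C^d$ as a quotient of entire functions of exponential type.

**Lemma B.2.** *If some nonconstant $R\in\mathcal F$ satisfies $dR\wedge du=0$, then $\mathcal S$ is a ball.*

*Proof.* We have $dF\wedge dR=0$ on $\mathbb C^d$. Take $h,\psi,\rho$ from Lemma B.1; all three are nonconstant. Write $R=R_1/R_2$ with $R_1,R_2$ of exponential type.

Fix $a\in\mathbb R^d$ with $R_2(a)\ne0$ and a real unit vector $e$. A tilde denotes restriction to the complex line $\zeta\mapsto a+\zeta e$. By Eq. (7),
$$\tilde F(x)=\exp(-x^2/2+O(x))\qquad\text{as }x\to+\infty.\tag{8}$$
In particular, $\tilde h$ is nonconstant.

*Step 1: $\tilde h$ has order at most one.* Suppose that $c$ is not a pole of $\rho$. The zeros of $\tilde h-c$, counted with multiplicity, are among those of
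$$\tilde R_1-\rho(c)\tilde R_2=\tilde R_2\,\big(\rho\circ\tilde h-\rho(c)\big).$$
This is a nonzero function of exponential type. There are infinitely many such $c$, so (E1) applies.

*Step 2: $\tilde h$ is a polynomial.* Suppose not. Since $\tilde F$ has finite order, (E2) shows that $\psi$ has order zero. By (E3), $|\psi|\ge1$ on arbitrarily large circles centered at zero. As $\psi(\tilde h(x))\to0$, the curve $\tilde h(x)$ eventually meets none of these circles, and so stays bounded.

Its set of limit points as $x\to+\infty$ is connected and consists of zeros of $\psi$. Hence $\tilde h(x)$ converges to one zero $w_0$, of some multiplicity $m$. For large $x$,
$$|\tilde h(x)-w_0|^m\le C\tilde F(x)\le e^{-x^2/3}.$$
This contradicts (E4) for $\tilde h-w_0$.

*Step 3: the degree $q$ of $\tilde h$ is at most two.* Near infinity, $\tilde h=c\varphi^q$, where $\varphi(\zeta)=\zeta+O(1)$ is conformal. Put $\omega=e^{2\pi i/q}$ and
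$$\zeta(x)=\varphi^{-1}(\omega\varphi(x))=\omega x+O(1).$$
Then $\tilde h(\zeta(x))=\tilde h(x)$, so $\tilde F(\zeta(x))=\tilde F(x)$. Eqs. (6) and (8) give
$$|\tilde L(\zeta(x))|=\exp\Big(-\tfrac12\big(1-\cos(4\pi/q)\big)x^2+O(x)\Big).$$
If $q\ge3$, then $\cos(4\pi/q)<1$. The continuous curve $\zeta(x)$ meets every large circle, contradicting (E4) for $\tilde L$.

*Step 4: $F$ is radial.* We have shown that $\partial_e^3h(a)=0$ for every $e$ and a dense set of real $a$. Thus $h$ is a polynomial of degree at most two. It is constant on each real level set of $u$, since that set is connected and $\psi$ has discrete fibers.

For real unit vectors $e,e'$ and large $t$, Eq. (7) gives $t'=t+O(1)$ with $u(te)=u(t'e')$. Dividing $h(te)=h(t'e')$ by $t^2$ shows that the quadratic part of $h$ is constant on the unit sphere. So
$$h(\mu)=\lambda\,\mu\cdot\mu+b\cdot\mu+c$$
with complex coefficients.

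An affine function that is constant on the boundary of a convex body is constant everywhere. Applied to $h$, this shows that $\lambda\ne0$. Applied to $\operatorname{Im}(h/\lambda)$, it shows that $b/\lambda$ is real. Hence $F=\psi\circ h$ depends only on the distance to $-b/(2\lambda)$, and $\mathcal S$ is a ball. ∎

*Proof of Theorem 3.8.* By the chain rule, $D$ acts on functions of $s=u(\mu)$ as $\sum_{m=1}^nQ_m\partial_s^m$. Here $Q_m\in\mathcal F$ is a sum of products of $m$ derivatives of $u$, one product for each partition of $\{1,\dots,n\}$ into $m$ blocks. In particular,
$$Q_1=Du,\qquad Q_n=\prod_j\partial_{v_j}u,\qquad Q_m=O(1+|\mu|^m)\text{ on }\mathbb R^d.$$
In the coordinates $(s,\theta)$, the hypothesis is the distributional identity
$$\sum_{m=1}^nQ_m(s,\theta)\,\kappa^{(m)}(s)=0.\tag{9}$$

*Regularity.* For each $s_0\in J$ there is $\theta_0$ with $Q_n(s_0,\theta_0)\ne0$, because $\nabla u$ takes every direction on a level set. Integrate Eq. (9) against a narrow nonnegative bump around $\theta_0$. Near $s_0$, this gives a linear ordinary differential equation for $\kappa$ with analytic coefficients and nonvanishing leading coefficient. Every distributional solution of such an equation is analytic. So $\kappa$ is analytic on $J$, and Eq. (9) holds pointwise.

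*Separation.* Let $a_1,\dots,a_r$ be real analytic functions on $J$ that are linearly independent over $\mathbb R$. We claim that the functions $a_i\circ u$ on the connected set $u^{-1}(J)$ are linearly independent over $\mathcal F$.

Otherwise, take a relation $\sum_ib_i\,(a_i\circ u)=0$ with $b_i\in\mathcal F$, with the fewest nonzero coefficients, and with one coefficient equal to $1$. The derivations
$$X_{pq}=(\partial_pu)\partial_q-(\partial_qu)\partial_p$$
preserve $\mathcal F$ and annihilate functions of $u$. Applying any of them gives a shorter relation, so $X_{pq}b_i=0$ for all $p,q,i$. This means that $db_i\wedge du=0$. Since $\mathcal S$ is not a ball, Lemma B.2 makes every $b_i$ constant. This contradicts independence over $\mathbb R$ and proves the claim.

Now let the $a_i$ be a basis of the span of $\kappa',\dots,\kappa^{(n)}$, and write $\kappa^{(m)}=\sum_ic_{im}a_i$. Eq. (9) and the claim give $\sum_mc_{im}Q_m=0$ for each $i$. By analyticity these identities hold on all of $\mathbb R^d$. Therefore
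$$\sum_{m=1}^n\kappa^{(m)}(s)\,Q_m(\mu)=0\qquad\text{for all }s\in J\text{ and all }\mu\in\mathbb R^d,\tag{10}$$
where $s$ and $\mu$ are now independent.

*Conclusion.* Choose $e$ with $v_j\cdot e\ne0$ for all $j$. By Eq. (7),
$$Q_n(te)=t^n\prod_j(v_j\cdot e)+O(t^{n-1}),$$
while the other $Q_m(te)$ are $O(t^{n-1})$. Letting $t\to\infty$ in Eq. (10) gives $\kappa^{(n)}\equiv0$. So $\kappa$ is a polynomial of some degree $q\ge1$. Differentiating Eq. (10) $q-1$ times in $s$ leaves $\kappa^{(q)}Q_1=0$. Thus $Du\equiv0$. ∎

### B.2. From decisions to a differential identity

For $1\le k<d$, say that $\mathcal S$ has *property $(\mathrm D_k)$* if there are finitely many subspaces $W_1,\dots,W_n$ of dimension $d-k$ such that
$$\partial_{v_1}\cdots\partial_{v_n}u\equiv0\qquad\text{for all }v_j\in W_j.$$
By appending subspaces we may assume $n\ge3$, and then $u$ can be replaced by $\Lambda$.

The property passes to orthogonal factors. If $\mathcal S=\mathcal S_1\times\mathcal S_2$, then $u=u_1+u_2$. If $\mathcal S_1$ has dimension $d_1>k$, each $W_j$ meets its ambient space in dimension at least $d_1-k$. So $\mathcal S_1$ has $(\mathrm D_k)$.

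We also need *descending paths*. If $u(x)>u(y)>u_0$, the coordinates $(s,\theta)$ give a smooth curve from $x$ to $y$ along which $u$ decreases at a constant rate. This uses $d\ge2$. A sufficiently fine inscribed polygon is then a path from $x$ to $y$ such that $u$ has strictly negative derivative on each closed edge.

**Lemma B.3.** *If a surrogate $U$ of order $k<d$ has zero loss on every segment, then $U=\kappa\circ u$ on $\mathbb R^d\setminus\{\mu_0\}$, with $\kappa$ continuous and strictly increasing. Consequently, $\mathcal S$ is a ball or has $(\mathrm D_k)$.*

*Proof.* On each edge of a descending path, the final endpoint is the only maximizer of $F$. It is therefore the only minimizer of $U$. So $u(x)>u(y)>u_0$ implies $U(x)>U(y)$.

If $u(x)=u(y)>u_0$, approximate $y$ by points of lower level to get $U(x)\ge U(y)$. By symmetry, equality holds. Thus $U=\kappa\circ u$, and restriction to a ray from $\mu_0$ shows that $\kappa$ is continuous.

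Choose $W_j\subset\ker P_j$ of dimension $d-k$. For $v_j\in W_j$, the operator $\partial_{v_1}\cdots\partial_{v_n}$ annihilates $U$ as a distribution. Apply Thm. 3.8. ∎

**Lemma B.4.** *Fix $n$ and $k<d$. Suppose that $U_1,U_2,\dots$ are convex surrogates of order $k$ with at most $n$ terms, and that their losses tend to zero uniformly over all segments. Then $\mathcal S$ is a ball or has $(\mathrm D_k)$.*

*Proof.* We first show that, for fixed $u_0<s<s'$ and all large $i$,
$$\max_{u\le s}U_i<\min_{u=s'}U_i.\tag{11}$$
Every point of level $s'$ is joined to every point of level $s$ by a descending path. A path stays descending when its endpoints are slightly perturbed. By compactness, we can choose these paths so that $u$ has unit-speed derivative at most $-\eta$ along all of them, for one $\eta>0$. All the paths lie in $\{s\le u\le s'\}$.

There is therefore $\tau>0$ such that, whenever $p$ lies on an edge with unit direction $e$, we have $\partial_eu\le-\eta/2$ on $[p,p+2\tau e]$. Every point in the first half of this segment is suboptimal by a fixed positive amount. For large $i$, uniformly in $p$ and $e$, no minimizer of $U_i$ on the segment lies in that half. By convexity, $U_i$ is strictly decreasing on that half.

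Hence $U_i$ decreases strictly along all the chosen paths. Its maximum on $\{u\le s\}$ is attained on the boundary, so Eq. (11) follows.

*Passing to a limit.* Let $H=\{u\le u_0+1\}$. By Eq. (11), for large $i$ we can add a constant to $U_i$ and multiply it by a positive number so that $U_i(\mu_0)=0$ and $\max_HU_i=1$. Since $\mu_0$ is interior to $H$, convexity also bounds the $U_i$ uniformly from below on $H$. A subsequence converges locally uniformly in the interior of $H$ to a convex function $U$ with $U(\mu_0)=0$.

By Eq. (11), $U(y)\le U(x)$ whenever $u_0<u(y)<u(x)<u_0+1$. As in Lemma B.3, $U=\kappa\circ u$ on $u^{-1}(J)$, where $J=(u_0,u_0+1)$ and $\kappa$ is continuous.

Pad each $U_i$ to exactly $n$ terms. Let $W_{ij}$ be a subspace of dimension $d-k$ along which its $j$-th term is constant. After passing to a further subsequence, $W_{ij}\to W_j$. For $v_j\in W_j$, choose $v_{ij}\in W_{ij}$ with $v_{ij}\to v_j$. For every $x$,
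$$\sum_{T\subset\{1,\dots,n\}}(-1)^{|T|}\,U_i\Big(x+\sum_{j\in T}v_{ij}\Big)=0.\tag{12}$$
Taking limits for small $v_j$ shows that these mixed differences of $U$ vanish inside $H$. Hence $\partial_{v_1}\cdots\partial_{v_n}U=0$ there as a distribution, for all $v_j\in W_j$.

*The limit is not constant.* Suppose that $\kappa$ is constant, so that $U\equiv0$. Fix nonzero $v_j\in W_j$, and choose $x_0\in\partial H$ with $\partial_{v_j}u(x_0)\ne0$ for every $j$. Replace the $v_j$ by small multiples pointing into $H$, so that $x_0+\sum_{j\in T}v_j$ is interior to $H$ for every nonempty $T$. The same then holds with $x_0$ replaced by a point $x$ just outside $H$.

Eq. (12) now gives $U_i(x)\to0$, whereas Eq. (11) gives $U_i(x)>1$ for large $i$. So $\kappa$ is nonconstant, and Thm. 3.8 completes the proof. ∎

### B.3. Proofs of Theorems 3.4 and 3.5

**Lemma B.5.** *If $L$ vanishes on the complex hyperplane $\{\mu_1=\zeta\}$, then $\mathcal S=[\alpha,\beta]\times\mathcal S'$ for a convex body $\mathcal S'\subset\mathbb R^{d-1}$.*

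*Proof.* Since $L>0$ on $\mathbb R^d$, we have $\operatorname{Im}\zeta\neq0$. Let $\mathcal S'$ be the projection of $\mathcal S$ onto the last $d-1$ coordinates, and let $[\alpha(y'),\beta(y')]$ be the chord over $y'$. The function $\alpha$ is convex and $\beta$ is concave, so both are locally Lipschitz in the interior of $\mathcal S'$.

Put $w(x)=e^{\zeta x-x^2/2}$. Uniqueness of the Fourier transform in $y'$, followed by continuity, gives
$$\int_{\alpha(y')}^{\beta(y')}w(x)\,dx=0$$
throughout that interior. Restrict to a segment there and differentiate. Almost everywhere,
$$\beta'w(\beta)=\alpha'w(\alpha).$$

Where $(\alpha',\beta')\ne(0,0)$, both derivatives are nonzero and $w(\beta)/w(\alpha)$ is real. At such points $(\beta-\alpha)\operatorname{Im}\zeta\in\pi\mathbb Z$. A Lipschitz function has derivative zero almost everywhere on the preimage of a countable set. Thus $(\beta-\alpha)'=0$ almost everywhere, and $\beta-\alpha$ is a constant $\lambda>0$.

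Where $\alpha'\ne0$, we now have $w(\alpha+\lambda)=w(\alpha)$. Comparing absolute values gives $\alpha=\operatorname{Re}\zeta-\lambda/2$. The same fact about Lipschitz functions gives $\alpha'=0$ almost everywhere. So $\alpha$ and $\beta$ are constant in the interior of $\mathcal S'$, and taking closures proves the lemma. ∎

**Lemma B.6.** *A convex body with $(\mathrm D_1)$ is a rectangle.*

*Proof.* Write $W_j=a_j^\perp$ with real unit vectors $a_j$, and assume $n\ge3$. The function $L$ has a complex zero. Otherwise, being of exponential type, it would be the exponential of an affine function, contradicting $\nabla^2\Lambda\succ0$.

Near a smooth point of the zero set, write $L=g^m$ with $dg\ne0$. For $v_j\in W_j$, the meromorphic function $\partial_{v_1}\cdots\partial_{v_n}\log L$ vanishes identically. Multiply it by $g^n$ and restrict to $\{g=0\}$. This gives
$$m(-1)^{n-1}(n-1)!\prod_j\partial_{v_j}g=0\qquad\text{on }\{g=0\}.$$

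The vectors $v_j$ can be chosen independently. So at each point of $\{g=0\}$ there is an index $j$ such that $dg$ annihilates $W_j$. These finitely many closed conditions cover $\{g=0\}$, and one of them must hold on a relatively open piece. That piece has the complex span of $W_j$ as its tangent space everywhere. It therefore contains an open subset of a hyperplane $\{a_j\cdot\mu=\zeta\}$. By the identity theorem, $L$ vanishes on the whole hyperplane.

After a rotation, Lemma B.5 gives $\mathcal S=[\alpha,\beta]\times\mathcal S'$. If $d=2$, we are done. Otherwise $\mathcal S'$ inherits $(\mathrm D_1)$, and induction applies. ∎

*Proof of Theorem 3.4.* For a $\Gamma$-rectangle, the variables $m_i^{\mathsf T}\mathbf Y$ are independent with unit variance, so Eq. (4) equals $u$. For a ball in whitened coordinates, $u$ is radial and strictly convex. It is therefore strictly increasing in the distance to the center. The squared distance, which is Eq. (5), is a sum of $d$ ridge functions.

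Conversely, suppose that a ridge surrogate has zero loss on every segment. Lemmas B.3 and B.6 show that the whitened region is a ball or a rectangle. ∎

*Proof of Theorem 3.5.* If no such $\epsilon$ existed, there would be a sequence as in Lemma B.4 with $k=1$. By that lemma and Lemma B.6, the whitened region would be a ball or a rectangle. ∎

### B.4. Proofs of Proposition 3.6 and Corollary 3.7

*Proof of Proposition 3.6.* Assume $\epsilon<1$. Choose $r>0$ so that $u\ge\log(1/\epsilon)+2$ for $|\mu|\ge r$. For a small $\eta>0$, approximate $u+\eta|\mu|^2$ in $C^2$ on $\{|\mu|\le2r\}$. This gives a polynomial $p$ that is convex on this ball and within $\epsilon/4$ of $u$ there. Put
$$U=p+\big(|\mu|^2/(2r^2)\big)^N.$$
The Hessian of the added term is at least $Nr^{-2}\big(|\mu|^2/(2r^2)\big)^{N-1}I$. For large $N$, this dominates $\|\nabla^2p\|\,I$ on $\{|\mu|\ge2r\}$. So $U$ is convex on $\mathbb R^d$, and $|U-u|\le\epsilon/2$ on $\{|\mu|\le r\}$. Every polynomial is a linear combination of powers of linear forms, so $U$ is a ridge surrogate.

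Let $\mu^*$ be optimal for an instance. If $F(\mu^*)\le\epsilon$, the loss is at most $\epsilon$. Otherwise $|\mu^*|<r$ and $U>U(\mu^*)$ on the sphere of radius $r$. By convexity, the same inequality holds outside the sphere. Every minimizer $\hat\mu$ of $U$ on the instance therefore lies inside it and satisfies $u(\hat\mu)\le u(\mu^*)+\epsilon$. The loss is at most $1-e^{-\epsilon}\le\epsilon$. ∎

*Proof of Corollary 3.7.* Let $F_{\mathcal I}$ and $u_{\mathcal I}$ be the functions associated with $\mathcal I$. If $u_{\mathcal I}$ is lossless for $\mathcal S$, Lemma B.3 gives $u_{\mathcal I}=\kappa\circ u$. If $\mathcal S$ were a ball, $F_{\mathcal I}$ would be radial and the rectangle $\mathcal I$ would be a ball, which is impossible for $d\ge2$.

Thm. 3.8 therefore shows that $\kappa$ is a polynomial. Both $u$ and $u_{\mathcal I}$ satisfy Eq. (7), so $\kappa(s)=s+c$. Thus $F_{\mathcal I}=e^{-c}F$. By injectivity, $1_{\mathcal I}=e^{-c}1_{\mathcal S}$ almost everywhere, and $\mathcal I=\mathcal S$. ∎

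### B.5. Proof of Theorem 4.1

Suppose that $\mathcal S$ has $(\mathrm D_k)$ for some $k<d$. Choose a shortest list of nonzero vectors such that $\partial_{v_1}\cdots\partial_{v_n}\Lambda\equiv0$. Since $\nabla^2\Lambda\succ0$, we have $n\ge2$. Put
$$D'=\partial_{v_2}\cdots\partial_{v_n},\qquad g=D'\Lambda,\qquad W=\{v\in\mathbb R^d:\ g(\cdot+v)=g\}.$$
The function $g$ is bounded on $\mathbb R^d$.

**Lemma B.7.** *The set $W$ is a subspace with $\{0\}\ne W\neq\mathbb R^d$. Let $v\in W$ be nonzero. Then $W$ contains every vector orthogonal to $\mathcal S^v-\mathcal S^v$. Moreover, for any weak subsequential limit $\nu$ of $\nu_{mv}$ as $m\to\infty$ through the integers,*
$$g=D'\Lambda_\nu,\qquad\text{where }\Lambda_\nu(\mu)=\log\int e^{\mu\cdot y}\,d\nu(y).\tag{13}$$

*Proof.* The set $W$ is an additive group containing $\mathbb Rv_1$. Let $v\in W$ be nonzero. A limit $\nu$ exists by compactness and is supported on $\mathcal S^v$. Along the same subsequence, $\nu_{\mu+mv}$ converges to the tilt of $\nu$ by $e^{\mu\cdot y}$, and its cumulants converge too. Since $g(\mu)=g(\mu+mv)$, Eq. (13) follows.

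If $w$ is orthogonal to $\mathcal S^v-\mathcal S^v$, then $\Lambda_\nu(\mu+w)-\Lambda_\nu(\mu)$ does not depend on $\mu$. So $w\in W$. This includes all multiples of $v$, and hence $W$ is a subspace.

It remains to show that $g$ is nonconstant. If $n=2$, then $\partial_{v_2}g>0$. If $n\ge3$, then $g\not\equiv0$ by minimality, and $g$ is a cumulant of order at least two. Choose $e$ such that $\mathcal S^e$ is a single point. Then $g(me)\to0$, so $g$ is not constant. ∎

*Proof of Theorem 4.1.* In each negative case $\mathcal S$ is not a $\Gamma$-ball. By Lemmas B.3 and B.4, both the impossibility and the uniform bound on the loss follow once we exclude $(\mathrm D_k)$.

*Part 1.* The condition on opposite faces is preserved by whitening. Suppose that $(\mathrm D_k)$ holds, and take a nonzero $v\in W$. By Lemma B.7, the direction spaces of both $\mathcal S^v$ and $\mathcal S^{-v}$ contain $W^\perp\ne\{0\}$. These faces then contain parallel nondegenerate segments, a contradiction.

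The faces $\mathcal S^v$ of a strictly convex body are points. Opposite faces of a simplex have disjoint vertex sets, so their direction spaces meet only in zero by affine independence. Both families thus satisfy the condition.

*Part 2.* Here $\Gamma$ denotes the original covariance. The outcomes in different components of the correlation graph are independent. If every component has at most $k$ vertices, $u$ itself is a surrogate of order $k$.

Suppose instead that some component has more than $k$ vertices and that $(\mathrm D_k)$ holds. Whitening turns the box into an orthogonal product over the components, and $(\mathrm D_k)$ passes to the large component. We may therefore assume that the correlation graph is connected.

Let $y$ and $\mu$ be the whitened coordinates, and put $x=\Gamma^{1/2}y$, $t=\Gamma^{-1/2}\mu$ and $G=\Gamma^{-1}$. Then $\mu\cdot y=t\cdot x$, and
$$\Lambda(t)=\text{const}+\log\int_{\prod_i[\alpha_i,\beta_i]}e^{t\cdot x-x^{\mathsf T}Gx/2}\,dx.$$
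Express $g$, $D'$ and $W$ in the coordinates $t$. The face exposed by $v$ fixes exactly the coordinates in the support of $v$. By Lemma B.7, if $v\in W$, then every vector with support contained in that of $v$ also lies in $W$. Hence $W=\mathbb R^T$ for a nonempty proper subset $T\subset\{1,\dots,d\}$. Let $T'$ be its complement.

A sign vector $\sigma\in\{\pm1\}^T\subset W$ exposes a face $x_T=x^\sigma$, where $x^\sigma_i$ is $\beta_i$ or $\alpha_i$ according to the sign of $\sigma_i$. The domain is a product and the Gaussian weight is continuous. So the limit $\nu$ in Lemma B.7 has density proportional to the restriction of that weight to the face. Consequently,
$$\Lambda_\nu(t)=t_T\cdot x^\sigma+\Lambda_0\big(t_{T'}-G_{T'T}x^\sigma\big)+\text{const},$$
where $\Lambda_0$ does not depend on $\sigma$.

Let $b_\sigma$ be the vector equal to $G_{T'T}x^\sigma$ on $T'$ and to zero on $T$. By Eq. (13), for any two sign vectors $\sigma,\sigma'$, the difference $g(t+b_\sigma)-g(t+b_{\sigma'})$ is constant in $t$. Since $g$ is bounded, this constant is zero. Thus $b_\sigma-b_{\sigma'}\in W=\mathbb R^T$. This vector is supported on $T'$, so it vanishes.

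Changing one sign at a time gives $(\beta_i-\alpha_i)G_{T'i}=0$ for every $i\in T$. So $G$, and hence $\Gamma$, is block diagonal with respect to $T$ and $T'$. This contradicts connectivity. ∎
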